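# Globally Optimal Flexible Optimization with Rational Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users receive ranges instead of directives, must the operator settle for an equilibrium with their behavior? Or can it learn the best ranges by watching what they pick?

We study users who pick the allowed value closest to a private, random ideal. The resulting flexible optimization problem is non-convex. We show that, for independent users and absolute discomfort, it can nevertheless be solved globally. A primal-dual method that sees only the users' choices has average suboptimality and constraint violation $O(1/\sqrt T)$ after $T$ rounds, with constants that do not depend on the preference distributions. A calibration step returns a single set of ranges at the same, optimal, rate. The problem becomes NP-hard if the users are correlated, or if the operator rewards the width of the ranges.

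## I. INTRODUCTION

In flexible optimization, an operator gives each user an interval of admissible decisions, such as a range of thermostat settings. Simonetto [1] formulated a stochastic version of this problem, in which the law of the users' choices depends on the intervals offered. That problem is non-convex. Following [2], [3], the methods of [1] therefore seek an *equilibrium*: intervals that would be optimal if the law they induce were frozen. Convergence requires this law to vary slowly with the intervals.

In this paper, we ask whether the global optimum is within reach when users simply pick their favorite allowed value. This is the standard behavior in interval delegation [4], [5]. The question matters because, as we will see, an equilibrium among $n$ such users can cost $\sqrt n/3$ times the optimum.

On one side, global guarantees for decision-dependent problems are known under structure such as location-scale families [6]. Choices clipped to an interval do not form such a family.

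On the other side, the closest work concerns one-sided truncation: minimizing $\mathbb E f(\min\{u,\theta\})$ over $u$, with $f$ convex and the $\theta_i$ independent. This problem is convex after a change of variables [7], [8], and Chen, He, Hu and Ye [9] solve it with $\tilde O(\epsilon^{-2})$ stochastic gradients. For general hidden convex problems, known bounds include $\tilde O(\epsilon^{-3})$ stochastic gradients [10], $\tilde O(\epsilon^{-3})$ exact subgradients under non-smooth functional constraints [11], and $O(\sqrt T)$ regret under smoothness and compatibility conditions [12].

All these gradient methods assume a non-degenerate change of variables. Here, that would mean that users hit every candidate endpoint with probability bounded away from zero. This fails whenever a range is generous enough to contain what its user wants.

Our main contributions are the following.

**[1]** We prove that intervals do as well as arbitrary decentralized decision rules, for all convex costs and constraints at once. This extends the reformulation of [7], [8] to two-sided truncation.

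**[2]** We give a primal-dual method with an $O(1/\sqrt T)$ global guarantee under coupled expectation constraints. It needs no smoothness, no non-degeneracy, and no knowledge of the preference laws. To our knowledge, this is new even in the unconstrained, one-sided case.

**[3]** We delimit the model with two hardness results and a characterization of absolute discomfort.

Our analysis uses a potential that depends on a distribution which the algorithm never learns. Kumar, Schneider and Sivan [13] used this idea for threshold updates in first-price auctions. The update, the potential, and the treatment of crossing endpoints below are specific to the present problem.

## II. Problem formulation

### A. The users

There are $n$ users with scalar decisions, rescaled to $[0,1]$. The operator offers user $i$ the interval
$$[\ell_i,u_i]=[x_i-\beta_i,\,x_i+\beta_i]\subseteq[0,1].$$
We call $y=(\ell,u)$ a *box*, and we let $\mathcal Y$ be the compact set of boxes. We write $[t]_a^b$ for the projection of $t$ onto $[a,b]$, and $t_+=\max\{t,0\}$.

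**Assumption 1.** *(a)* User $i$ has an ideal value $\theta_i\in[0,1]$ and picks $v_i(y,\theta)=[\theta_i]_{\ell_i}^{u_i}$.

*(b)* The $\theta_i$ are independent, with arbitrary unknown laws $\mathcal D_i$, and are redrawn independently at each round. ◇

Part (a) holds for any single-peaked preference. The operator observes $v$ but not $\theta$. In the notation of [1], $\mathcal D(y)$ is the law of the normalized choices $z_i=(v_i-x_i)/\beta_i$.

### B. The operator

The operator pays an engineering cost $f_0$ on the choices, plus a price $w_i\ge0$ for each unit by which user $i$ is kept from their ideal. Define
$$J_0(y)=\mathbb E\Big[f_0(v)+\sum_{i=1}^n w_i|v_i-\theta_i|\Big],\qquad J_j(y)=\mathbb E f_j(v),\quad j=1,\dots,m.$$
The problem is
$$\mathsf P:\qquad J^\star=\min_{y\in\mathcal Y}J_0(y)\quad\text{subject to}\quad J_j(y)\le0,\quad j=1,\dots,m.$$
The Chernoff constraints of [1] are the case $f_j(v)=\exp(h_j(v)/\tau)-\delta$, with $h_j$ convex and $\tau>0$. We write $f=(f_1,\dots,f_m)$ and $J=(J_1,\dots,J_m)$.

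**Assumption 2.** *(a)* For $j=0,\dots,m$, the function $f_j$ is convex on $[0,1]^n$. We fix a measurable subgradient selection $s^j(v)\in\partial f_j(v)$, with $\|s^j(v)\|_\infty\le G$. Moreover, $w_i\le G$ and $\|f(v)\|\le B$.

*(b)* There are a point $x^{\rm s}\in[0,1]^n$ and $\gamma>0$ such that $f_j(x^{\rm s})\le-\gamma$ for $j=1,\dots,m$. ◇

Assumption 2 does not involve the laws $\mathcal D_i$. The box $\{x^{\rm s}\}$ is feasible and the $J_j$ are continuous, so the minimum is attained.

**Example 1.** If $\theta_i$ is uniform on $[0,1]$, then
$$\mathbb E|v_i-\theta_i|=\tfrac12\ell_i^2+\tfrac12(1-u_i)^2=(x_i-\tfrac12)^2-\beta_i+\beta_i^2+\tfrac14 .\tag{1}$$
This is exactly the form of cost proposed in [1]: a convex cost of the center, plus a linear reward and a quadratic penalty on $\beta_i$. Meanwhile, $\mathbb Ev_i=\frac12(1+\ell_i^2-(1-u_i)^2)$ is neither convex nor concave. Thus even a linear energy budget makes $\mathsf P$ non-convex. ◇

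## III. SOLVING THE PROBLEM GLOBALLY

### A. Boxes and decentralized rules

A *rule* is a tuple $\pi$ of measurable maps $\pi_i:[0,1]\to[0,1]$, which imposes $v_i=\pi_i(\theta_i)$. We define $J_j(\pi)$ as above, and note that it is convex in $\pi$. Every box defines a rule, while a general rule would require the operator to know the ideals.

Given a rule, choose $\ell_i,u_i\in[0,1]$ that push user $i$ up and down by the same average amounts:
$$\mathbb E(\ell_i-\theta_i)_+=\mathbb E(\pi_i(\theta_i)-\theta_i)_+,\qquad \mathbb E(\theta_i-u_i)_+=\mathbb E(\theta_i-\pi_i(\theta_i))_+ .\tag{2}$$
If $\ell_i>u_i$, replace both by $\mathbb E\pi_i(\theta_i)$. We call the result a *matched box* of $\pi$.

**Theorem 1.** Let Assumptions 1 and 2(a) hold. Every rule $\pi$ has a matched box $y$, and $J_j(y)\le J_j(\pi)$ for $j=0,\dots,m$. In particular, for any finitely many boxes $y_k$ and weights $t_k\geq0$ summing to one, there is a box $y$ such that
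$$J_j(y)\le\sum_k t_kJ_j(y_k),\qquad j=0,\dots,m.\tag{3}$$
◇

*Proof.* See Appendix A. The argument compares random variables in convex order, in the spirit of [7], [8]. A related extremal property of clipping, for probability vectors, appears in [14]. ∎

Hence $\mathsf P$ is equivalent to a convex program over rules. Both that program and the matched box depend on the unknown laws, so we still need a way to learn.

### B. An endpoint primal-dual method

Following the gradient of $J_0$ does not work, since it vanishes at any endpoint that the user never touches. We instead evaluate the marginal cost that user $i$ *would* cause at each endpoint, given what the other users actually chose.

Fix $\Lambda\ge4nG/\gamma$, a dual regularization $\nu\ge0$, and a step size $\eta>0$. If $m=0$, take $\Lambda=B=0$ and ignore the statements about constraints. Let
$$\mathcal M=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\Lambda\},\qquad s^\lambda=s^0+\sum_{j=1}^m\lambda_js^j.$$
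The method keeps tentative endpoints $a_k,b_k\in[0,1]^n$, starting from any $a_0\le b_0$ and $\lambda_0=0$. At round $k$, it offers the box $y_k=(\ell_k,u_k)$ with
$$x_k=\tfrac12(a_k+b_k),\qquad\beta_k=\tfrac12(b_k-a_k)_+ .\tag{4a}$$
It observes the choices $v_k$ and computes, for each user,
$$d^-_{k,i}=s^{\lambda_k}_i(\ell_{k,i},v_{k,-i})+w_i,\qquad d^+_{k,i}=s^{\lambda_k}_i(u_{k,i},v_{k,-i})-w_i .\tag{4b}$$
Here $(t,v_{-i})$ is $v$ with its $i$th entry replaced by $t$. With $\mathsf P_{\mathcal M}$ the Euclidean projection, it then updates
$$a_{k+1}=[a_k-\eta d_k^-]_0^1,\qquad b_{k+1}=[b_k-\eta d_k^+]_0^1,\tag{4c}$$
$$\lambda_{k+1}=\mathsf P_{\mathcal M}\big[\lambda_k+\eta(f(v_k)-\nu\lambda_k)\big].\tag{4d}$$

Two features are essential to the proof. First, (4b) discards the user's own choice. Second, the tentative endpoints are allowed to cross, in which case the user receives a single value. Projecting them back onto $\{a\le b\}$ could increase our potential.

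Define the constants
$$\Gamma=(2+\Lambda)G,\qquad R^2=n+\Lambda^2,\qquad\sigma^2=6n\Gamma^2+(B+\nu\Lambda)^2 .$$

**Theorem 2.** Let Assumptions 1 and 2 hold. Run (4) for $T$ rounds with $\nu=0$ and $\eta=R/(\sigma\sqrt T)$, and set $e_T=2R\sigma/\sqrt T$. Then
$$\mathbb E\Big[\frac1T\sum_{k<T}J_0(y_k)\Big]-J^\star\le e_T,\qquad \mathbb E\max_{1\le j\le m}\Big(\frac1T\sum_{k<T}J_j(y_k)\Big)_+\le\frac{2e_T}{\Lambda}.$$
◇

*Proof.* See Appendices B and C. ∎

Theorem 2 compares the boxes actually offered with the global optimum. Its constants are the same for all preference laws, including laws with atoms, gaps, or thin tails.

For the one-sided problem of [9], take $m=0$ and $w=0$, and keep $a_k=0$. The same proof gives error $O(nG/\sqrt T)$ for any Lipschitz convex $f_0$, with no lower bound on $\mathbb P[\theta_i>u_i]$.

With strong convexity and a regularized dual, as in [1], we can also control the last iterate. Let
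$$\mathcal L(y,\lambda)=J_0(y)+\lambda^\top J(y)-\tfrac\nu2\|\lambda\|^2.$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let $f_0$ be $\mu$-strongly convex, and take $\nu\ge\mu>0$ and $\eta\le1/\mu$. Then $\mathcal L$ has a global saddle point $(y^\star,\lambda^\star)$ on $\mathcal Y\times\mathcal M$. For a fresh draw $\theta$,
$$\mathbb E\Big[\|v(y_k,\theta)-v(y^\star,\theta)\|^2+\|\lambda_k-\lambda^\star\|^2\Big]\le(1-\eta\mu)^kR^2+\frac{3\eta\sigma^2}{\mu}.$$
◇

*Proof.* See Appendices B and C. ∎

As in [1, Thm. 1], convergence is linear up to an error ball. The ball is now centered at a true saddle point, and there is no condition on the sensitivity of $\mathcal D(y)$. Taking $\eta=\ln T/(\mu T)$ gives error $O(\ln T/T)$ at round $T$. We measure the error on choices because moving an untouched endpoint changes nothing.

### C. Calibration

In Theorem 2, violations at some rounds can cancel against slack at others. As stressed in [11], such a guarantee does not in general produce one good solution. Theorem 1 suggests the remedy: average the *rules*, then match.

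---

**Endpoint learning with calibration**

1. Run (4) for $T$ rounds, as in Theorem 2.
2. Form the rule $\bar\pi(\theta)=\frac1T\sum_{k<T}v(y_k,\theta)$.
3. Collect $T$ independent ideals from each user, by a survey or by offering $[0,1]$.
4. **Output** a matched box $\hat y$ of $\bar\pi$, computed under the empirical laws of these samples.

---

Step 4 only solves $2n$ monotone, piecewise-linear scalar equations. Full-range rounds in Step 3 need not satisfy the constraints, and they are not covered by Theorem 2.

**Theorem 4.** Under the conditions of Theorem 2,
$$\mathbb EJ_0(\hat y)-J^\star\le e_T+\frac{2nG}{\sqrt T},\qquad\mathbb E\max_{1\le j\le m}J_j(\hat y)_+\le\frac{2e_T}\Lambda+\frac{2nG}{\sqrt T}.$$
Conversely, any method that returns an $\epsilon$-optimal and $\epsilon$-feasible box with probability at least $2/3$ needs $\Omega(\epsilon^{-2})$ rounds in the worst case. This holds even if $n=m=1$ and the ideals are observed. ◇

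*Proof.* See Appendix D. ∎

## IV. THE LIMITS OF THE MODEL

We have assumed independent users, and we have valued flexibility through absolute discomfort. The next result shows what happens without these choices.

**Theorem 5.**

*(a) Correlation.* Suppose all users share one ideal, uniform on $\{0,\frac12\}$. It is NP-hard to distinguish $J^\star=0$ from $J^\star\ge\frac18$, even with $m=0$, a smooth convex $f_0$, and polynomially bounded $G$.

*(b) Rewarding width.* Replace $J_0$ by the cost $-\sum_i\beta_i$ of [1]. It is NP-hard to approximate the optimal value within $\frac1{20}$, even with affine constraints and $\theta_i=\frac12$ for all $i$.

*(c) Other discomforts.* Replace $|v_i-\theta_i|$ by $\psi(|v_i-\theta_i|)$, where $\psi\in C^1[0,1]$ is nondecreasing and $\psi(0)=0$. Property (3) holds for all instances if and only if $\psi$ is linear. ◇

*Proof.* See Appendix E. ∎

For deterministic choices, any affine constraint can be written as a Chernoff constraint. Part (b) therefore applies to the stochastic problem of [1], over boxes in $[0,1]^n$.

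The obstruction in (c) disappears for convex $\psi$ and log-concave laws, although the method then needs a model of the users. Define
$$\omega_i^-(\ell)=w_i\,\mathbb E[\psi'(\ell-\theta_i)\mid\theta_i<\ell],\qquad\omega_i^+(u)=w_i\,\mathbb E[\psi'(\theta_i-u)\mid\theta_i>u],$$
with $\omega_i^-(0)=\omega_i^+(1)=w_i\psi'(0)$.

**Theorem 6.** Let Assumptions 1 and 2 hold. Let $\psi$ be as in (c), convex, with $\psi'\le1$. Let each $\mathcal D_i$ have a positive log-concave density on $(0,1)$. Then (3) holds. Theorem 2 also holds if $w_i$ is replaced by $\omega_i^-(\ell_{k,i})$ in $d^-_{k,i}$ and by $\omega_i^+(u_{k,i})$ in $d^+_{k,i}$. ◇

*Proof.* See Appendix F. ∎

This covers, for instance, quadratic discomfort with truncated Gaussian ideals.

## V. A CLOSED-FORM EXAMPLE

We compare the optimum with an equilibrium in the setting of Example 1, where our cost has the form used in [1]. Take $n=N^2+1$ uniform users, $f_0=0$, $w_1=1$, and $w_i=(2N+1)/3$ for $i\ge2$. The only constraint is the budget
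$$\mathbb E\sum_iv_i\le \frac n2-\frac14.$$

Every feasible box costs at least $\sum_i\mathbb E(\theta_i-v_i)\ge\frac14$. Equality holds if user 1 receives $[0,1-1/\sqrt2]$ and everybody else receives $[0,1]$. Hence $J^\star=\frac14$.

Now consider
$$\bar\ell=0,\qquad\bar u_1=\tfrac12,\qquad\bar u_i=1-\tfrac1{2N}\quad(i\ge2),\qquad\bar\lambda=\tfrac23 .$$
The budget is active at this box. If we freeze the law of $z$, the mean choice under another box becomes $(1-t_i)\ell_i+t_iu_i$, with $t_i=1-\bar u_i/2$. By (1), the frozen problem is convex. Its optimality conditions hold, because $w_i(1-\bar u_i)=\bar\lambda t_i$ and $\bar\lambda(1-t_i)\ge0$ for all $i$.

This point is therefore an equilibrium of the unregularized problem, in the sense of [1]. Its cost is
$$\frac18+\frac{2N+1}{24}=\frac{N+2}{3}\,J^\star\ \ge\ \frac{\sqrt n}{3}\,J^\star .$$
The equilibrium restricts all $n$ users, whereas the optimum restricts only one.

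## VI. CONCLUSIONS

For independent rational users with absolute discomfort, globally optimal ranges can be learned at the rate of convex stochastic optimization, whatever the preference laws. Two questions remain open. One is whether a single near-optimal box can be found at this rate without the uncensored samples used in calibration. The other is which structured forms of correlation remain tractable.

## Appendix A. Proof of Theorem 1

Fix a user and drop the index. Let $V=\pi(\theta)$, and define
$$A^-(t)=\mathbb E(t-\theta)_+,\qquad A^+(t)=\mathbb E(\theta-t)_+.$$
On $[0,1]$, the function $A^-$ is continuous and nondecreasing, from $0$ to $1-\mathbb E\theta$. The function $A^+$ is continuous and nonincreasing, from $\mathbb E\theta$ to $0$. Hence (2) has a solution $(\ell,u)$. Moreover,
$$\mathbb E\theta+A^-(t)-A^+(t)=t,\qquad\mathbb E\theta+A^-(\ell)-A^+(u)=\mathbb EV.\tag{5}$$

Let $W$ be the choice under the matched box. We claim that, for every continuous convex $h$,
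$$\mathbb E(W-\theta)_+\le\mathbb E(V-\theta)_+,\quad\mathbb E(\theta-W)_+\le\mathbb E(\theta-V)_+,\quad\mathbb Eh(W)\le\mathbb Eh(V).\tag{6}$$

*Case $\ell>u$.* Here $W$ is the constant $\mathbb EV$. By (5) and monotonicity, $u\le\mathbb EV\le\ell$, which gives the first two inequalities. The third is Jensen's inequality.

*Case $\ell\le u$.* The first two inequalities are equalities, so $\mathbb EW=\mathbb EV$. For equal means, the third is equivalent to $\mathbb E(W-t)_+\le\mathbb E(V-t)_+$ for all real $t$ [15, Thm. 3.A.1]. For $t\ge u$, the left side is zero. For $t\le\ell$, it equals $\mathbb EV-t\le \mathbb E(V-t)_+$. For $\ell<t<u$,
$$\mathbb E(W-t)_+=\mathbb E(\theta-t)_+-A^+(u)=\mathbb E\big[(\theta-t)_+-(\theta-V)_+\big]\le\mathbb E(V-t)_+ .$$
This proves (6).

Now replace $V_i$ by $W_i$, one user at a time. By independence, we may condition on the other users and apply (6) to $f_j$ as a function of its $i$th argument. No $\mathbb Ef_j$ increases, and neither does the discomfort. Finally, (3) follows by matching the rule $\sum_kt_kv(y_k,\cdot)$ and using the convexity of $J_j$ on rules. ∎

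## Appendix B. The one-step inequality

Let $f_0$ be $\mu$-strongly convex, where $\mu=0$ is allowed, and write $J_\lambda=J_0+\lambda^\top J$. Fix a comparison box $y^\circ$ with choices $v^\circ$. Set $p_i^\circ=(\ell_i^\circ-\theta_i)_+$ and $q_i^\circ=(\theta_i-u_i^\circ)_+$.

**Step 1: the potential.** For all $a,b\in\mathbb R^n$, define
$$\Phi(a,b)=\sum_i\mathbb E\Big[\tfrac12\big((a_i-\theta_i)_+-p_i^\circ\big)^2+p_i^\circ(\theta_i-a_i)_++\tfrac12\big((\theta_i-b_i)_+-q_i^\circ\big)^2+q_i^\circ(b_i-\theta_i)_+\Big].$$
This function is nonnegative and separable. The integrands are continuously differentiable, also at $a_i=\theta_i$ and $b_i=\theta_i$, and
$$\partial_{a_i}\Phi=\mathbb E[(a_i-\theta_i)_+-p_i^\circ],\qquad\partial_{b_i}\Phi=-\mathbb E[(\theta_i-b_i)_+-q_i^\circ].\tag{7}$$
These derivatives are nondecreasing and $1$-Lipschitz, and they are bounded by $1$ in absolute value on $[0,1]$. They vanish at $\ell_i^\circ$ and $u_i^\circ$, respectively. Consequently, projecting a coordinate onto $[0,1]$ cannot increase $\Phi$.

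For a box $y=(\ell,u)$, put $p_i=(\ell_i-\theta_i)_+$ and $q_i=(\theta_i-u_i)_+$. Then $p_iq_i=p_i^\circ q_i^\circ=0$ and $|v_i-\theta_i|=p_i+q_i$. Also,
$$v_i=\theta_i+p_i-q_i,\qquad(\theta_i-\ell_i)_+=v_i-\ell_i+q_i,\qquad(u_i-\theta_i)_+=u_i-v_i+p_i .$$
It follows that $(v_i-v_i^\circ)^2=(p_i-p_i^\circ)^2+(q_i-q_i^\circ)^2+2p_i^\circ q_i+2p_iq_i^\circ$, and hence
$$\Phi(y)=\sum_i\mathbb E\Big[\tfrac12(v_i-v_i^\circ)^2+p_i^\circ(v_i-\ell_i)+q_i^\circ(u_i-v_i)\Big].\tag{8}$$

Each integrand in (8) is at most $\frac12$. To see this, assume by symmetry that $v_i^\circ\ge\theta_i$, so that $q_i^\circ=0$. If $\theta_i\le\ell_i$, only the square remains. Otherwise, $\ell_i\le v_i\le\theta_i\le v_i^\circ$. Then $p_i^\circ\le v_i^\circ-v_i$, and the integrand is at most $\frac12(v_i^\circ-\ell_i)^2$. Thus every box satisfies
$$\tfrac12\mathbb E\|v-v^\circ\|^2\le\Phi(y)\le n/2.\tag{9}$$

**Step 2: the mean direction.** Let $d=(d^-,d^+)$ be the direction (4b) at a box $y$ and a multiplier $\lambda\in\mathcal M$. We show that
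$$\langle\nabla\Phi(y),\mathbb Ed\rangle\ge J_\lambda(y)-J_\lambda(y^\circ)+\mu\Phi(y).\tag{10}$$
The entries $d_i^\pm$ depend only on $\theta_{-i}$, while $p_i,q_i,p_i^\circ,q_i^\circ$ depend only on $\theta_i$. By independence and (7),
$$\langle\nabla\Phi(y),\mathbb Ed\rangle=\sum_i\mathbb E\big[d_i^-(p_i-p_i^\circ)-d_i^+(q_i-q_i^\circ)\big].\tag{11}$$

Write $s=s^\lambda(v)$, $s_i^-=s_i^\lambda(\ell_i,v_{-i})$, and $s_i^+=s_i^\lambda(u_i,v_{-i})$. If $p_i>0$, then $v_i=\ell_i$, so $s_i^-p_i=s_ip_i$ always holds. Likewise, $s_i^+q_i=s_iq_i$.

The function $F=f_0+\lambda^\top f$ is $\mu$-strongly convex. Monotonicity of its subgradients along coordinate $i$ gives
$$s_i^-\le s_i-\mu(v_i-\ell_i),\qquad s_i^+\ge s_i+\mu(u_i-v_i).$$
These inequalities also hold when $v_i$ equals the endpoint, because the selection is fixed. The $i$th bracket in (11) is therefore at least
$$w_i(p_i+q_i-p_i^\circ-q_i^\circ)+s_i(v_i-v_i^\circ)+\mu\big[p_i^\circ(v_i-\ell_i)+q_i^\circ(u_i-v_i)\big].\tag{12}$$
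Sum over $i$ and use $\langle s,v-v^\circ\rangle\ge F(v)-F(v^\circ)+\frac\mu2\|v-v^\circ\|^2$. Taking expectations and applying (8) gives (10).

**Step 3: crossing endpoints.** We have $|d_{k,i}^\pm|\le\Gamma$. We claim that $(a_{k,i}-b_{k,i})_+\le2\eta\Gamma$ for all $k$.

If $a_{k,i}\le b_{k,i}$, one step creates a crossing of at most $2\eta\Gamma$. If $a_{k,i}>b_{k,i}$, then $\ell_{k,i}=u_{k,i}$. In that case $d^-_{k,i}\ge d^+_{k,i}$, so the crossing does not grow. Projection onto $[0,1]$ is monotone and $1$-Lipschitz, so it cannot enlarge a crossing either. The claim follows by induction.

Each coordinate of $(a_k,b_k)$ is thus within $\eta\Gamma$ of the corresponding coordinate of $y_k$. Writing $\Phi_k=\Phi(a_k,b_k)$, we obtain from (7)
$$\|\nabla\Phi(a_k,b_k)-\nabla\Phi(y_k)\|_\infty\le\eta\Gamma,\qquad|\Phi_k-\Phi(y_k)|\le2n\eta\Gamma.\tag{13}$$

**Step 4: descent.** By the projection property, the $1$-smoothness of $\Phi$, and (13),
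$$\begin{aligned}\Phi_{k+1}&\le\Phi_k-\eta\langle\nabla\Phi(a_k,b_k),d_k\rangle+n\eta^2\Gamma^2\\&\le\Phi_k-\eta\langle\nabla\Phi(y_k),d_k\rangle+3n\eta^2\Gamma^2 .\end{aligned}$$
Let $\mathbb E_k$ denote expectation given the rounds before $k$. By (10),
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\eta\big[J_{\lambda_k}(y_k)-J_{\lambda_k}(y^\circ)+\mu\Phi(y_k)\big]+3n\eta^2\Gamma^2.\tag{14}$$

In the one-sided case, $a_k=\ell^\circ=0$, so $\nabla_a\Phi=0$ at the iterates. Then (14) remains valid when $a$ is not updated.

## Appendix C. Proofs of Theorems 2 and 3

**Theorem 2.** Let $\bar J_j=\frac1T\sum_{k<T}J_j(y_k)$ and $r=\max_{j\ge1}(\bar J_j)_+$. Take $\mu=0$ and let $y^\circ$ solve $\mathsf P$, so that $J_{\lambda_k}(y^\circ)\le J^\star$. Summing (14) and using (9) gives
$$\mathbb E\sum_{k<T}\big[J_0(y_k)+\lambda_k^\top J(y_k)-J^\star\big]\le\frac n{2\eta}+3n\eta\Gamma^2T.\tag{15}$$

For every $\lambda\in\mathcal M$, nonexpansiveness of the projection gives
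$$\|\lambda_{k+1}-\lambda\|^2\le\|\lambda_k-\lambda\|^2+2\eta(\lambda_k-\lambda)^\top f(v_k)+\eta^2B^2.$$
Sum over $k$ and maximize over $\lambda$. On every sample path,
$$\Lambda\max_{j\ge1}\Big(\sum_{k<T}f_j(v_k)\Big)_+-\sum_{k<T}\lambda_k^\top f(v_k)\le\frac{\Lambda^2}{2\eta}+\frac{\eta B^2T}2.\tag{16}$$

The vectors $f(v_k)-J(y_k)$ are martingale differences with second moment at most $B^2$. Their sum therefore has expected norm at most $B\sqrt T$, and $\mathbb E\lambda_k^\top f(v_k)=\mathbb E\lambda_k^\top J(y_k)$. Adding (15) to the expectation of (16), and using $\Lambda B\le R\sigma$, we get
$$\mathbb E[\bar J_0-J^\star+\Lambda r]\le\frac{R^2}{2\eta T}+\frac{\eta\sigma^2}2+\frac{\Lambda B}{\sqrt T}\le e_T.\tag{17}$$
This proves the first bound.

For the second, apply (3) with weight $t=r/(r+\gamma)$ on $\{x^{\rm s}\}$ and weight $(1-t)/T$ on each $y_k$. The resulting box is feasible, since $(1-t)r-t\gamma=0$. Any two values of $J_0$ differ by at most $2nG$, so
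$$J^\star\le\bar J_0+2nGt\le\bar J_0+\Lambda r/2 .$$
Substituting in (17) gives $\mathbb Er\le2e_T/\Lambda$. ∎

**Theorem 3.** Define $\Psi(c)=\max_{\lambda\in\mathcal M}\{\lambda^\top c-\frac\nu2\|\lambda\|^2\}$. This function is nondecreasing in each coordinate and differentiable, and its gradient is the unique maximizer. Let $y^\star$ minimize $J_0+\Psi\circ J$ over $\mathcal Y$, and put $\lambda^\star=\nabla\Psi(J(y^\star))$.

For any box $y$ and $t\in[0,1]$, property (3) gives
$$J_0(y^\star)+\Psi(J(y^\star))\le(1-t)J_0(y^\star)+tJ_0(y)+\Psi\big((1-t)J(y^\star)+tJ(y)\big).$$
Differentiating at $t=0$ yields $\mathcal L(y^\star,\lambda^\star)\le\mathcal L(y,\lambda^\star)$. Since $\lambda^\star$ maximizes $\mathcal L(y^\star,\cdot)$, the pair is a saddle point.

As $\mathcal L$ is $\nu$-strongly concave in $\lambda$, the dual step satisfies
$$\mathbb E_k\tfrac12\|\lambda_{k+1}-\lambda^\star\|^2\le\tfrac{1-\eta\nu}2\|\lambda_k-\lambda^\star\|^2+\eta\big[\mathcal L(y_k,\lambda_k)-\mathcal L(y_k,\lambda^\star)\big]+\tfrac{\eta^2}2(B+\nu\Lambda)^2 .$$
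Add (14) with $y^\circ=y^\star$. The Lagrangian terms combine into $\eta[\mathcal L(y^\star,\lambda_k)-\mathcal L(y_k,\lambda^\star)]\le0$.

Set $U_k=\mathbb E[2\Phi_k+\|\lambda_k-\lambda^\star\|^2]$. Using (13) and $\nu\geq\mu$,
$$U_{k+1}\le(1-\eta\mu)U_k+\eta^2\sigma^2+4n\eta^2\mu\Gamma,\qquad U_0\le R^2.$$
By (9) and (13), the error in the theorem is at most
$$U_k+4n\eta\Gamma\le(1-\eta\mu)^kR^2+\eta\sigma^2/\mu+8n\eta\Gamma.$$
Finally, strong monotonicity along an edge of the cube gives $\mu\le2G\le\Gamma$. Hence $8n\Gamma\le2\sigma^2/\mu$, which completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Upper bound.** Let $\hat{\mathcal D}_i$ be the empirical laws, and let $\hat J_j$ be computed under their product. Consider any rule $\pi$ whose components are nondecreasing and $1$-Lipschitz; this includes $\bar\pi$ and all boxes. Each map $t\mapsto\pi_i(t)-t$ is $1$-Lipschitz, so the integrand of $J_j(\pi)$ is $2G$-Lipschitz in each $\theta_i$. Simultaneously for all such rules,
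$$|\hat J_j(\pi)-J_j(\pi)|\le\zeta:=2G\sum_iW_1(\hat{\mathcal D}_i,\mathcal D_i),$$
where $W_1$ is the Wasserstein distance. In terms of distribution functions,
$$\mathbb EW_1(\hat{\mathcal D}_i,\mathcal D_i)=\int_0^1\mathbb E|\hat H_i(t)-H_i(t)|\,dt\le\frac1{2\sqrt T}.$$
Thus $\mathbb E\zeta\le nG/\sqrt T$. Applying Theorem 1 to the empirical laws,
$$J_j(\hat y)\le\hat J_j(\hat y)+\zeta\le\hat J_j(\bar\pi)+\zeta\le J_j(\bar\pi)+2\zeta\le\bar J_j+2\zeta .$$
Theorem 2 now gives both bounds.

**Lower bound.** Take $n=1$, $w=1$, $f_0=0$, and $f_1(v)=v-\frac14$. Let $\theta$ be Bernoulli with mean $\rho=\frac12\pm4\epsilon$, where $\epsilon\le\frac1{32}$. Feasibility implies $J_0\ge\mathbb E(\theta-v)\ge\rho-\frac14$, and the box $[0,1/(4\rho)]$ attains this value.

Every box has $J_0\ge\rho(1-u)$ and $J_1\ge\rho u-\frac14$. An $\epsilon$-optimal, $\epsilon$-feasible box must therefore satisfy $|\rho u-\frac14|\le\epsilon$, which forces $u>\frac14$. No box works for both values of $\rho$, since that would require $8\epsilon u\le2\epsilon$.

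A successful method thus distinguishes two Bernoulli laws whose Kullback–Leibler divergence is $O(\epsilon^2)$. By Pinsker's inequality, it needs $\Omega(\epsilon^{-2})$ samples. ∎

## Appendix E. Proof of Theorem 5

**(a)** We reduce from 3-SAT with $n$ variables and $M$ clauses, each on three distinct variables. Take users $0,1,\dots,n$. For a clause $C$, let $S_C(v)$ be the sum of $v_i$ over its positive literals and $1-v_i$ over its negative literals. Define the smooth convex cost
$$f_0(v)=\sum_{i=1}^n\big[(1+v_i-4v_0)_+^2-2v_i\big]+\sum_C\big(1-S_C(v)-2v_0\big)_+^2 .$$
Set $w_i=0$ for $i\ge1$ and $w_0=16n+4M$. Since $|\partial_{v_0}f_0|\le w_0$, it is optimal to give user $0$ the full range, so that $v_0=\theta$.

For $i\ge1$, we have $v_i=\ell_i$ when $\theta=0$. When $\theta=\frac12$, all squares vanish and $v_i\le\max\{\ell_i,\frac12\}$, with equality if $u_i=1$. Since $1+\ell_i^2-2\max\{\ell_i,\frac12\}=\min\{\ell_i,1-\ell_i\}^2$,
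$$2J^\star=\min_{\ell\in[0,1]^n}\ \sum_{i=1}^n\min\{\ell_i,1-\ell_i\}^2+\sum_C\big(1-S_C(\ell)\big)_+^2 .$$
A satisfying assignment gives zero.

If there is none, round any $\ell$ to a nearest binary vector and take a violated clause. Its literals have values $t_1,t_2,t_3\le\frac12$ at $\ell$. The expression above is then at least
$$t_1^2+t_2^2+t_3^2+(1-t_1-t_2-t_3)_+^2\ge\tfrac14,$$
by the Cauchy–Schwarz inequality.

**(b)** Take a graph with $n$ vertices and independence number $\alpha$. Impose $v_i+v_j\le1-\frac1{4n}$ on every edge. In a feasible box, the users whose intervals contain $\frac12$ form an independent set. They have $\beta_i\le\frac12$, and all other users have $\beta_i<\frac14$. Hence $\sum_i\beta_i\le(n+\alpha)/4$.

Conversely, give $[0,1]$ to a maximum independent set and $[0,\frac12-\frac1{4n}]$ to everybody else. This box is feasible, and $\sum_i\beta_i\ge(n+\alpha)/4-\frac18$. Knowing the optimal value within $\frac1{20}$ therefore determines $\alpha$.

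**(c)** For linear $\psi$, apply Theorem 1. Conversely, assume (3), and take one user with $w=1$, $f_0=0$, and $f_1(v)=-v$. Then
$$c(\xi)=\min\{J_0(y):\mathbb Ev\ge\mathbb E\theta+\xi\},\qquad 0\le \xi\le1-\mathbb E\theta,$$
is convex. Suppose $\theta$ has an atom at $0$, so that $A^-$ is strictly increasing. The constraint reads $A^-(\ell)-A^+(u)\ge \xi$. Since $\psi$ is nondecreasing, the minimum is attained at $u=1$ and $A^-(\ell)=\xi$.

For $\theta=0$, this gives $c=\psi$, so $\psi$ is convex. For $\theta$ uniform on $\{0,t\}$, with $0<t<1$,
$$c(\xi)=\begin{cases}\frac12\psi(2\xi),&\xi\le t/2,\\[2pt] \frac12\psi(\xi+t/2)+\frac12\psi(\xi-t/2),&\xi\ge t/2.\end{cases}$$
Convexity at $\xi=t/2$ requires $\psi'(t)\le\frac12(\psi'(t)+\psi'(0))$, that is, $\psi'(t)\le\psi'(0)$. Since $\psi'$ is also nondecreasing, it is constant. ∎

## Appendix F. Proof of Theorem 6

Drop the user index, and let $H$ be the distribution function of $\theta$. A log-concave density has log-concave $H$ and $1-H$ [16]. Hence, for every $t\ge0$,
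$$\mathbb P[\ell-\theta>t\mid\theta<\ell]=H(\ell-t)/H(\ell)$$
is nondecreasing in $\ell$. Since $\psi'$ is nondecreasing, so is $\omega^-$. By symmetry, $\omega^+$ is nonincreasing.

The expected discomfort is $C^-(\ell)+C^+(u)$, where $C^-(\ell)=w\,\mathbb E\psi((\ell-\theta)_+)$ and $C^+(u)=w\,\mathbb E\psi((\theta-u)_+)$. We have $(C^\pm)'=\omega^\pm(A^\pm)'$. Integrating and using the monotonicity of $\omega^\pm$ and $A^\pm$,
$$C^\pm(t)-C^\pm(t^\circ)\le\omega^\pm(t)\big(A^\pm(t)-A^\pm(t^\circ)\big),\qquad t,t^\circ\in[0,1].\tag{18}$$

To prove (3), let $(\ell,u)$ be a matched box of $\sum_kt_kv(y_k,\cdot)$. By (6) and convexity, $A^-(\ell)\le\sum_kt_kA^-(\ell_k)$. Averaging (18) over $t^\circ=\ell_k$, with $t=\ell$, gives $C^-(\ell)\le\sum_kt_kC^-(\ell_k)$. The same argument applies to $u$, and the terms $\mathbb Ef_j$ are handled as in Appendix A.

In Appendix B, the first term of (12) becomes $\omega^-(\ell)(p-p^\circ)+\omega^+(u)(q-q^\circ)$. By (18), its expectation is at least the difference of the expected discomforts, so (10) still holds. Steps 3 and 4 need only $0\le\omega^\pm\le G$.

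The proof of Theorem 2 uses the discomfort only through (14), property (3), and the bound $2nG$ on the variation of $J_0$. That bound remains valid because $0\le\psi\le1$. ∎
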